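# Rank-Scaled PCA: The Forecasting Frontier of Gaussian Factor Models with Arbitrary Loadings

Claude

*Autonomous unpublished manuscript*

**Abstract**

How well can a target be forecast from $N$ predictors and $T$ observations when nothing is known about the strength or sparsity of the factors? We answer this question for Gaussian factor models with independent observations, bounded predictor variances, and a well-conditioned idiosyncratic covariance matrix. For every loading matrix, one convex program gives the best attainable mean squared forecast error, up to an additive $\varepsilon$ and a multiple of the sample size that does not depend on $N$, $T$, or the loadings. This frontier is reached in polynomial time by repeatedly scaling the predictors by the ranks of their predictive slopes and extracting principal components. On average over equally difficult models, obtained by shuffling part of the loadings, it cannot be beaten even by observing the latent factors in the estimation sample. We deduce a necessary and sufficient condition for consistent forecasting from every fixed fraction of the sample. We also show that exhaustive search finds factors that are as good, up to constants, without using the target.

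JEL codes: C22, C38, C53

Keywords: Forecasting, Scaled PCA, Weak Factors, Instance Optimality, Supervised Learning

## 1 Introduction

Principal component analysis (PCA) is the standard way to forecast with many predictors (Stock and Watson, 2002). It works well when the factors are pervasive, but it can miss a weak factor that matters for the target. Huang, Jiang, Tong, and Zhou (2019) propose a remedy, the scaled PCA (s-PCA), which multiplies each predictor by its predictive slope before extracting components. Their idea raises three questions. What is the best way to scale? Could a method of another kind do better? And what does the target contribute to dimension reduction?

In this paper, we answer these questions, up to constants, in a Gaussian factor model with independent observations. We assume that the predictors have bounded variances and that the idiosyncratic covariance matrix is well conditioned. The loadings are otherwise arbitrary. Relevant and irrelevant factors may be strong or weak, dense or sparse, and their loadings may be nearly collinear.

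Our method, the rank-scaled PCA (rs-PCA), repeats two steps. First, it ranks the predictors by their covariance with the current forecast error. Second, it scales each predictor by a fixed function of its rank and extracts principal components. No predictor is discarded, and the same function serves for all loadings.

Theoretically, we identify a forecasting frontier $R_T^*$, the value of an explicit convex program. With $CT$ observations, the rs-PCA has mean squared forecast error (MSFE) at most $R_T^*+\varepsilon$. Conversely, part of the loadings can be randomly shuffled so that no forecast based on $T$ observations has average MSFE below $R_{CT}^*-\varepsilon$. The shuffle barely changes the frontier, and the bound holds even if past factors are observed. The constant $C$ is polynomial in the number of factors, the conditioning bound, and $1/\varepsilon$. It contains no logarithm of $N$ or $T$.

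We next give three applications. First, an explicit measure of factor strength determines when consistent forecasting is possible from every fixed fraction of the sample. Second, an exponential-time search that never sees the target finds factors whose excess MSFE is within a constant multiple of that on the frontier, plus $\varepsilon$. At this level of precision, supervision can save computation but not data. Third, the upper bound extends to serially dependent, non-Gaussian factors whose sample covariances converge at the usual rate.

Our method is related to the targeted and supervised PCA of Bai and Ng (2008) and Bair, Hastie, Paul, and Tibshirani (2006). The idea of iterating on residuals is taken from Giglio, Xiu, and Zhang (2023), and rank weights appear in forecast combination in Aiolfi and Timmermann (2006). Existing guarantees concern particular methods under conditions on the loadings. Typical conditions are that the factors are pervasive within a subset of the predictors (Huang, Jiang, Li, Tong, and Zhou, 2022; Gao and Tsay, 2023; Giglio, Xiu, and Zhang, 2023) or that their eigenvalues grow fast enough (Bai and Ng, 2023). Kelner, Koehler, Meka, and Rohatgi (2024) rescale predictors with latent structure for the lasso, and require a sparse regression vector. We impose none of these conditions, and our lower bound covers all methods.

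Our study is also related to phase transitions in classification and clustering. Ingster, Pouet, and Tsybakov (2009) and Jin, Ke, and Wang (2017) find boundaries for a single signal vector described by one sparsity level and one amplitude. The exponents in our one-factor example agree with those of Jin, Ke, and Wang for symmetric signs. Competing with an oracle that knows the parameters up to relabeling follows Valiant and Valiant (2016). Yi, Wang, Yang, Caramanis, and Liu (2016) show that supervision can reduce computation in sparse Gaussian mixtures. Our contribution is a matching pair of bounds for every multifactor loading matrix, including those for which the target can be forecast only in part.

Section 2 presents the method and the two bounds. Section 3 gives the applications, and Section 4 concludes. All proofs are in the Appendix.

## 2 Methodology

In this section, we define the rs-PCA, compare it with existing methods in a simple setting, and establish its optimality in general.

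### 2.1 rs-PCA

The $N$ predictors and the target at horizon $h$ follow

$$x_t=\Lambda f_t+u_t,\qquad y_{t+h}=\gamma'f_t+e_{t+h},\tag{1}$$

where $\Lambda$ is $N\times r$. Factor directions orthogonal to $\gamma$ are common noise, irrelevant to the target.

**Assumption 2.1.** *(i) The variables $f_t\sim N(0,I_r)$, $u_t\sim N(0,\Psi)$, and $e_{t+h}\sim N(0,\sigma^2)$ are independent of each other and over $t$, and $\|\gamma\|^2+\sigma^2=1$.*

*(ii) For some $\kappa\ge1$, every predictor has variance at most $\kappa$, and the eigenvalues of $\Psi$ lie in $[1/\kappa,\kappa]$.*

The matrix $\Psi$ is unknown and need not be diagonal. Write $\Sigma=\Lambda\Lambda'+\Psi$. On a new observation $(x,y)$, the forecast $w'x$ has MSFE

$$R(w)=\sigma^2+\|\gamma-\Lambda'w\|^2+w'\Psi w.\tag{2}$$

Fix a reference sample size $T$, and define the rank weights

$$\omega_k=\frac{\sqrt{NT}}{T+k}+\Big(\frac Nk\Big)^{1/4},\qquad k=1,\dots,N.\tag{3}$$

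The rs-PCA builds subspaces $\{0\}=V_0\subset V_1\subset\dots\subset V_J$ of $\mathbb R^N$. The factors available at stage $j$ are the combinations $v'x$ with $v\in V_j$. For $j=0,\dots,J-1$, it takes two steps.

1. *Ranking.* On $n$ new observations, regress the target on the available factors. Rank the predictors by the absolute values of their inner products with the residual, largest first. Let $\Omega_j$ be the diagonal matrix that assigns $\omega_k$ to the predictor of rank $k$.
2. *Scaled PCA.* On $m$ further observations, collected in the $m\times N$ matrix $X_j$, extract all principal components of the scaled predictors $\Omega_j^{1/2}x$. That is, set $V_{j+1}=V_j+\operatorname{range}(\Omega_jX_j')$.

Finally, on $n$ new observations, it regresses the target on the factors in $V_J$. This gives the forecast $\hat w'x$.

Since all means are zero, no step uses demeaning. For standardized predictors, the first ranking is that of the absolute s-PCA slopes.

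### 2.2 Analytical Comparison with PCA and s-PCA

In this subsection, we explain why we use several components and why we scale by ranks.

One component need not remove common noise. Suppose that $r=2$, $\Psi=I$, and only the first factor is relevant. Let half of the predictors have loadings $(2,1)$ and half $(1,-2)$, so that $\Lambda'\Lambda$ is diagonal. After scaling by the population slopes, the loadings are proportional to $(4,2)$ and $(1,-2)$, and their cross-product matrix is not diagonal. The first s-PCA factor therefore mixes the two factors in the limit. Proposition 2.1 of Huang, Jiang, Tong, and Zhou (2019) thus needs a further condition.

More components do not suffice either, if the scale is a power of the slope. Let $r=1$ and $\Psi=I$, with $k$ loadings equal to one and the rest zero. Let $X$ be the $T\times N$ data matrix and $\hat\beta_i$ the slope of the target on predictor $i$. Consider forecasts with

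$$w=\operatorname{diag}(|\hat\beta_i|^{2q})X'a,\tag{4}$$

where $a\in\mathbb R^T$ is any function of the data. The case $q=0$ contains the PCA, partial least squares, and ridge regression on the raw predictors. The case $q=1$ contains the s-PCA with any number of components.

**Proposition 2.1.** *In this one-factor model, fix $q\ge0$. If $T\to\infty$ and $N/(k^2T^{2q+1})\to\infty$, every forecast of the form (4) has $R(w)\ge1-o_p(1)$.*

Such forecasts do no better than the unconditional mean. In the same model, Corollary 3.1 below shows that the rs-PCA is consistent whenever $k\to\infty$ and $\log N=o(T)$.

### 2.3 Optimality of rs-PCA

Let $\|v\|_{(k)}$ be the Euclidean norm of the $k$ largest entries of $v$ in absolute value. Define

$$a_T(k)=\frac kT\log\Big(1+\frac{\sqrt{NT}}k\Big),\qquad K_T=\big\{d\in\mathbb R^N:\ \|d\|_{(k)}^2\le a_T(k)\text{ for all }k\le N\big\}.\tag{5}$$

The convex set $K_T$ consists, up to scale, of the loading vectors that $T$ observations cannot reveal. The *forecasting frontier* is

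$$R_T^*=\min_w\big\{R(w)+\pi_T(w)^2\big\},\qquad \pi_T(w)=\max_{d\in K_T}w'd.\tag{6}$$

It charges each forecast for its largest exposure to such a vector. We write $R_T^*(\Lambda)$ when the loadings vary.

**Theorem 2.1.** *Let $\varepsilon\in(0,1)$. There are integers $J$, $m/T$, and $n/T$, depending only on $(r,\kappa,\varepsilon)$, with the following property. For all $N$ and $T$ and every model satisfying Assumption 2.1, the rs-PCA uses $CT$ observations and*

$$\mathbb E\big(R(\hat w)-R_T^*\big)_+\le\varepsilon.$$

*The constant $C$ is bounded by a polynomial in $r$, $\kappa$, and $1/\varepsilon$.*

Only upper bounds on $r$ and $\kappa$ are needed. The method consists of sorting and least squares, so it runs in polynomial time.

No lower bound can hold for all forecasts at a single model, since one forecast has the true coefficients built in. We therefore hide some of the labels and signs of the loadings. A *shuffle* of a set $B$ of predictors is a matrix that permutes the coordinates in $B$, changes any of their signs, and fixes the other coordinates. We write $v_B$ for $v$ with its entries outside $B$ set to zero.

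**Theorem 2.2.** *Let $\varepsilon\in(0,1)$. There is an integer $C$, bounded by a polynomial in $\kappa$ and $1/\varepsilon$, with the following property. For every $T$ and every model satisfying Assumption 2.1, there are a unit vector $\theta\in\mathbb R^r$, a set $B$, and a vector $b$ supported on $B$, such that the loadings*

$$\Lambda_P=\Lambda+(Pb-b)\theta',\qquad P\text{ a shuffle of }B,$$

*satisfy the following.*

*(i) Each $\Lambda_P$ satisfies Assumption 2.1 with $9\kappa/\varepsilon^2$ in place of $\kappa$, and $|R_T^*(\Lambda_P)-R_T^*(\Lambda)|\le\varepsilon$.*

*(ii) Let $P$ be uniformly distributed. Suppose a forecaster knows every parameter except $P$, and observes $(f_t,x_t,y_{t+h})_{t\le T}$ and a new $x$. Any forecast of the new $y$, linear or not, has average MSFE at least $R_{CT}^*(\Lambda)-\varepsilon$.*

*(iii) If $\Psi$ is diagonal, one can take $b=(\Lambda\theta)_B$. Then $\Lambda_P$ only shuffles the actual loadings on one factor.*

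Part (i) says that the shuffled models are as difficult as the original one, and no more. Applying Theorem 2.1 with reference size $CT$ gives a direct comparison. With a constant multiple of the data, the rs-PCA comes within $2\varepsilon$ of the forecaster in (ii), who has seen the factors.

When $r=1$ and $\Psi$ is a multiple of the identity, no averaging is needed. A rule that is invariant to the order and signs of the predictors has the same MSFE at every $\Lambda_P$ in (iii). The lower bound then holds at $\Lambda$ itself, even for a rule designed with knowledge of the histogram of the loadings.

The two proofs rest on different facts. For the upper bound, once the MSFE stops falling, the covariances between the predictors and successive residuals lie near a space of dimension $r+1$. This limits the number of rounds independently of $N$ and $T$. For the lower bound, a factor with shuffled loadings $b$ in unit noise produces relative entropy of at most about $\{\sum_i(e^{Tb_i^2}-1)\}^2/N$. One more observation receives about a $1/T$ share of this amount, which explains the term $\sqrt{NT}$ in (5).

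## 3 Applications

In this section, we use the frontier to characterize consistency, to assess the role of the target, and to allow for dependent factors.

### 3.1 Consistent Forecasting

Define the *effective strength* of a loading vector $v$, and an associated index, by

$$S_T(v)=\max_{1\le k\le N}\frac{\|v\|_{(k)}^2}{1+a_T(k)},\qquad \Gamma_T=\max_{\|\theta\|=1}\frac{(\gamma'\theta)^2}{1+S_T(\Lambda\theta)}.\tag{7}$$

**Proposition 3.1.** *Under Assumption 2.1, $\Gamma_T/(4\kappa)\le R_T^*-\sigma^2\le2\kappa\Gamma_T$.*

With known loadings and $\Psi=I$, the smallest excess MSFE is $\max_{\|\theta\|=1}(\gamma'\theta)^2/(1+\|\Lambda\theta\|^2)$. Estimation thus replaces the usual strength $\|\Lambda\theta\|^2$ by $S_T(\Lambda\theta)$.

**Corollary 3.1.** *Consider a sequence of models, indexed by $T\to\infty$, that satisfy Assumption 2.1 with fixed $r$ and $\kappa$.*

*(i) If $\Gamma_T\to0$, then for every $c>0$ the rs-PCA with at most $cT$ observations, and with $\varepsilon\to0$ slowly enough, has $\mathbb ER(\hat w)-\sigma^2\to0$.*

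*(ii) Otherwise, there are $c,\varepsilon>0$ such that, along a subsequence, every forecast based on $cT$ observations has MSFE at least $\sigma^2+\varepsilon$ at some shuffled model of Theorem 2.2. This holds even if past factors are observed.*

For example, take one factor, a fixed $\gamma\neq0$, and $k$ nonzero loadings of size $\lambda$. The condition $\Gamma_T\to0$ becomes

$$k\lambda^2\to\infty\qquad\text{and}\qquad \frac{T\lambda^2}{\log(1+\sqrt{NT}/k)}\to\infty.$$

For $k\ge\sqrt{NT}$, the second requirement is $k\lambda^2\gg\sqrt{N/T}$, which involves only the total strength. For smaller $k$, it compares individual $t$-statistics with a logarithm. Sparsity therefore starts to help at $k\approx\sqrt{NT}$.

### 3.2 The Value of the Target

A factor that can be used for forecasting can also be found without the target.

**Theorem 3.1.** *For $\varepsilon\in(0,1)$, there are constants $C=C(r,\kappa,\varepsilon)$ and $C_0=C_0(r,\kappa)$, and a rule that computes an $N\times r$ matrix $\hat W$ from $CT$ observations of the predictors alone, such that under Assumption 2.1, for every $\gamma$,*

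$$\mathbb E\min_{c\in\mathbb R^r}R(\hat Wc)-\sigma^2\le C_0(R_T^*-\sigma^2)+\varepsilon.$$

The target is then needed only to estimate $r$ regression coefficients. The rule searches over all possible signs of the forecast errors, so it takes exponential time.

This cost may be unavoidable. Take $N=T^2$, $k=T$, and $\lambda=T^{-1/3}$ in the example above, with random signs. The rs-PCA is consistent there, while the low-degree evidence of Ding, Kunisky, Wein, and Bandeira (2024) suggests that no polynomial-time method can detect the factor from the predictors alone. That hardness is a conjecture, and none of our results uses it.

### 3.3 Dependent Factors

Economic factors are persistent, and long-horizon target innovations overlap. A random rotation of the time axis handles both features. Brennan and Bresler (2019) use such rotations for a different purpose.

**Proposition 3.2.** *Let $\sigma>0$. Keep the assumptions on $u_t$ and on the variances. Let $\phi_t=(f_t',e_{t+h}/\sigma)'$ be any process, independent of $(u_t)$, with mean zero, identity covariance, and*

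$$\mathbb E\Big\|\frac1n\sum_{t\le n}\phi_t\phi_t'-I\Big\|_F^2\le\frac Kn\quad\text{for all }n.$$

*For $\varepsilon\in(0,1)$, there is $C=C(r,\kappa,K,\varepsilon)$ such that the rs-PCA, applied to random orthonormal combinations of $CT$ observations, has $R(\hat w)\le R_T^*+\varepsilon$ with probability at least $1-\varepsilon$.*

Here $R$ is still the MSFE (2) on an independent observation.

## 4 Conclusion

In this paper, we determine how well a target can be forecast in a well-conditioned Gaussian factor model with arbitrary loadings. Scaling by predictive ranks, repeated a bounded number of times, reaches the frontier in polynomial time. Observing the past factors would save at most a constant multiple of the data on the shuffled models, and exhaustive search can dispense with the target up to constants.

The results have limits. The constants are far too large to guide tuning in practice. The additive $\varepsilon$ means that we locate the attainable level of the MSFE, not its exact rate of convergence. We also require Gaussian and serially independent idiosyncratic noise throughout.

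## Appendix: Proofs

### A.1 Proof of Proposition 2.1

Let $X_i$ be column $i$ of $X$, let $Y$ be the vector of targets, and put the nonzero loadings first. Optimizing over multiples of $w\ne0$ gives $1-R(w)\le(\Lambda'w)^2/\|w\|^2$. We may therefore take $\|a\|=1$. Since $|\hat\beta_i|\le\|Y\|/\|X_i\|$,

$$|\Lambda'w|\le\|Y\|^{2q}\sum_{i\le k}\|X_i\|^{1-2q}=O_p(k\sqrt T).$$

Given $Y$, the other columns are independent $N(0,I_T)$ vectors. For each unit $a$, the event

$$|X_i'a|\ge0.1,\qquad |X_i'Y|\ge0.1\|Y\|,\qquad \|X_i\|^2\le4T$$

has probability above $1/2$. These events form a class of VC dimension $O(T)$, and $N/T\to\infty$. With probability tending to one, every unit $a$ therefore has at least $N/4$ columns in its event.

On those columns $|\hat\beta_i|\ge\|Y\|/(40T)$, so $\|w\|^{-2}=O_p(T^{2q}/N)$ uniformly in $a$. Hence $1-R(w)\le O_p(k^2T^{2q+1}/N)$. ∎

### A.2 Preliminaries

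Write $M=\sqrt{NT}$, $a_T(0)=0$, and $s(v)=S_T(v)^{1/2}$. Then $s$ is a norm, $s(v)\le\|v\|$, and $s\le1$ on $K_T$.

The function $a_T(k)$ increases in real $k>0$, and $a_T(k)/k$ decreases. Monotonicity and concavity of the logarithm give

$$\sqrt{T/t}\;a_T(k)\le a_t(k)\le(T/t)\,a_T(k),\qquad t\le T.\tag{A1}$$

**Lemma A.1.** *Let $\alpha>0$, and suppose $\|v\|_{(k)}^2\le c(\alpha+a_T(k))$ for all $k$. Let $k_0$ be the largest $k\in\{0,\dots,N\}$ with $a_T(k)\le\alpha$, and let $A$ index the $k_0$ largest $|v_i|$. Then $\|v_A\|^2\le2c\alpha$ and $v-v_A\in\sqrt{2c}\,K_T$.*

*Proof.* The first claim is immediate. For $k>k_0$, we have $\|v-v_A\|_{(k)}^2\le2c\,a_T(k)$. For $1\le k\le k_0<N$, each squared entry of $v-v_A$ is at most

$$\frac{\|v\|_{(k_0+1)}^2}{k_0+1}\le\frac{2c\,a_T(k_0+1)}{k_0+1}\le\frac{2c\,a_T(k)}k.\qquad∎$$

Taking $\alpha=1$ and $c=S_T(v)$ gives, for all $v$ and $w$,

$$|w'v|\le\sqrt2\,s(v)\big(\|w\|+\pi_T(w)\big).\tag{A2}$$

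Let $w^*$ solve (6), and put $\pi=\pi_T(w^*)$ and $\rho=\gamma-\Lambda'w^*$. Since $R_T^*\le R(0)=1$, we have $\pi\le1$ and $w^{*\prime}\Psi w^*\le1$. Thus $\|w^*\|$ and $\|\Psi w^*\|$ are at most $\sqrt\kappa$. The first-order condition is

$$\Lambda\rho-\Psi w^*=\pi d^*\quad\text{for some }d^*\in K_T\text{ with }w^{*\prime}d^*=\pi.\tag{A3}$$

Its left side equals $\operatorname{Cov}(x,y-w^{*\prime}x)$. Multiplying by $w^{*\prime}$ gives

$$\gamma'\rho=\|\rho\|^2+w^{*\prime}\Psi w^*+\pi^2=R_T^*-\sigma^2.\tag{A4}$$

### A.3 Proof of Theorem 2.1

The first lemma shows that noisy ranks put enough weight on a set that nearly attains $s(d)$.

**Lemma A.2.** *Let $z=d+g$, where $d$ is fixed and the $g_i$ are centered normal variables with variances at most $\nu^2$ and any dependence. Let $\Omega$ assign the weights (3) by the ranks of $|z_i|$. There is a random set $A$ such that the seminorm $s_A(v)=\|v_A\|/\sqrt{1+a_T(|A|)}$ satisfies*

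$$s_A(v)^2\le2\sqrt{T/N}\;v'\Omega v\ \text{ for all }v,\qquad \mathbb E[s(d)-s_A(d)]\le6\nu\sqrt T.$$

*Proof.* Let $k$ attain the maximum in $S_T(d)$, and let $A_0$ index the $k$ largest $|d_i|$. We construct $A$ with $|A|=k$. The first claim holds if every weight on $A$ is at least

$$\underline\omega=\frac M{2T(1+a_T(k))}.$$

If $k\ge M/2$, then $a_T(k)\ge M/(2T)$. If $N/2\le k<M/2$, then $N<T$. In both cases $\underline\omega\le1\le\omega_N$, and $A=A_0$ works.

Now let $k<\min(M,N)/2$. Put $L=\max\{k,\lfloor N(k/M)^4\rfloor\}\le N/2$, and let $I$ contain the $2L$ highest-ranked indices. The first term of (3) when $L=k$, and the second otherwise, gives $\omega_{2L}\ge M/(T+2k)$. This is at least $\underline\omega$, because $Ta_T(k)\ge k$.

Let $g_*$ be the $L$-th largest $|g_i|$. At least $k$ indices in $I$ have $|g_i|\le g_*$. We can therefore replace each $i\in A_0\setminus I$ by a distinct $i'\in I\setminus A_0$ with $|g_{i'}|\le g_*$. Call the resulting set $A\subset I$. Since $|z_{i'}|\ge|z_i|$, we have $|d_{i'}|\ge|d_i|-|g_i|-g_*$. Hence

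$$\|d_A\|\ge\|d_{A_0}\|-\|g_{A_0}\|-\sqrt k\,g_*.$$

Next, $L\,\mathbb Ee^{g_*^2/(4\nu^2)}\le\sum_i\mathbb Ee^{g_i^2/(4\nu^2)}\le\sqrt2N$, and $L\ge N(k/M)^4/2$. Jensen's inequality and $M/k>2$ give

$$\mathbb Eg_*^2\le4\nu^2\log\big(2\sqrt2(M/k)^4\big)\le22\nu^2\log(1+M/k).$$

Also $\mathbb E\|g_{A_0}\|^2\le k\nu^2\le\nu^2Ta_T(k)$. Thus $\mathbb E(\|d_{A_0}\|-\|d_A\|)\le6\nu\sqrt{Ta_T(k)}$. Divide by $\sqrt{1+a_T(k)}$. ∎

The second lemma shows that the PCA step makes all later residual covariances small on that set. We use Theorem 10.6 of Halko, Martinsson, and Tropp (2011) in the following form. Let $H$ be $N\times N$ with singular values $\mu_1\ge\mu_2\ge\cdots$. Let $G$ be an $m\times N$ standard normal matrix, with $m$ even and $4\le m\le N$. If $\Pi$ is the orthogonal projection onto the range of $HG'$, then

$$\mathbb E\|(I-\Pi)H\|\le(1+\sqrt2)\mu_{m/2+1}+\frac{2e}{\sqrt m}\Big(\sum_{j>m/2}\mu_j^2\Big)^{1/2}.\tag{A5}$$

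**Lemma A.3.** *Let $\Omega$ be any fixed arrangement of the weights (3). Let $X$ have $m\ge4r$ independent $N(0,\Sigma)$ rows, with $m$ even. There is a random variable $\Xi$ with $\mathbb E\Xi\le31\kappa\sqrt{N/m}$ such that $d'\Omega d\le\Xi$ whenever $X\Omega d=0$ and $d'\Sigma^{-1}d\le1$.*

*Proof.* If $m\ge N$, then $d=0$. Otherwise let $H=\Omega^{1/2}\Sigma\Omega^{1/2}$, and write $X\Omega^{1/2}=GH^{1/2}$. Put $v=H^{-1/2}\Omega^{1/2}d$. Then $\|v\|\le1$ and $GHv=0$, so $\Pi v=0$. Hence

$$d'\Omega d=v'Hv\le\|H(I-\Pi)\|=:\Xi.$$

From (3), $\|\omega\|\le\sqrt N+\sqrt{2N}\le3\sqrt N$. The matrix $H$ differs from a matrix of rank at most $r$ by $\Omega^{1/2}\Psi\Omega^{1/2}\preceq\kappa\Omega$. Therefore $\sum_{j>r}\mu_j^2\le9\kappa^2N$, and so $\mu_{m/2+1}^2\le36\kappa^2N/m$. Now apply (A5). ∎

Let $w_j$ minimize $R$ over $V_j$. Put $\xi_j=y-w_j'x$ and

$$d_j=\operatorname{Cov}(x,\xi_j)=\Lambda(\gamma-\Lambda'w_j)-\Psi w_j.$$

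Then $d_j\perp V_j$ and $d_j'\Sigma^{-1}d_j\le R(w_j)\le1$. The third lemma bounds the number of rounds.

**Lemma A.4.** *Let $Q=2(r+1)$, $\delta>0$, and $J=Q\lceil\kappa/\delta^2\rceil$. Suppose there are seminorms $s_j\le s$, for $0\le j<J$, such that*

$$s_j(d_j)\ge s(d_j)-\delta,\qquad s_j(d_l)\le\delta\quad(j<l<J).\tag{A6}$$

*Then $s(d_j)\le8Q^2\delta$ for some $j<J$.*

*Proof.* The sequence $R(w_j)$ is nonincreasing in $[0,1]$. On some window of $Q$ consecutive indices, starting at $j_0$, it therefore falls by at most $\delta^2/\kappa$. For $j$ in this window,

$$\|\Psi(w_j-w_{j_0})\|^2\le\kappa(w_j-w_{j_0})'\Sigma(w_j-w_{j_0})=\kappa\big(R(w_{j_0})-R(w_j)\big)\le\delta^2.$$

Each such $d_j$ is thus within Euclidean distance $\delta$ of a vector $\tilde d_j$ in the span of $\Psi w_{j_0}$ and the columns of $\Lambda$. This span has dimension at most $Q/2$.

Let $\eta$ be the smallest $s(d_j)$ in the window, and suppose $\eta>8Q^2\delta$. Choose linear functionals $\ell_j$ with $|\ell_j|\le s_j$ and $\ell_j(d_j)=s_j(d_j)$. Define two $Q\times Q$ matrices, indexed by the window:

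$$H_{jl}=\frac{\ell_j(d_l)}{s(d_l)}\mathbf 1\{l\le j\},\qquad \tilde H_{jl}=\frac{\ell_j(\tilde d_l)}{s(d_l)}.$$

The matrix $H$ is triangular with diagonal entries at least $1/2$, so $\det H\ge2^{-Q}$. Its entries are at most one in absolute value, so $\|H\|\le Q$.

The matrix $\tilde H$ has rank at most $Q/2$, and $|H_{jl}-\tilde H_{jl}|\le2\delta/\eta$ by (A6). The smallest $Q/2$ singular values of $H$ are therefore at most $2Q\delta/\eta$. It follows that $\det H\le(2Q^2\delta/\eta)^{Q/2}<2^{-Q}$, a contradiction. ∎

We now prove the theorem. With $Q$ and $J$ as in Lemma A.4, set

$$\delta=\frac\varepsilon{144Q^2\sqrt\kappa},\qquad m=4T\Big\lceil\Big(\frac{78J\sqrt\kappa}{\delta\varepsilon}\Big)^4\Big\rceil,\qquad n=\Big\lceil\frac6\varepsilon\Big\rceil Jm.$$

The total sample size $(J+1)n+Jm$ has the stated form.

*Step 1: the ranking.* Condition on the data used before stage $j$, and let $p=\dim V_j\le n/6$. The residual $\xi_j$ is independent of the available factors $F$. Gaussian regression gives

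$$x=BF+d_j\xi_j/R(w_j)+\zeta$$

for a fixed matrix $B$, where $\zeta$ is independent of $(F,\xi_j)$ and $\operatorname{Var}(\zeta_i)\le\kappa$.

Let $X$ and $Z$ stack $x$ and $\zeta$ over the ranking sample, and let $\hat\xi$ be the sample residual vector. It is also the residual from regressing $\xi_j$ on $F$, so

$$\frac{R(w_j)}{\|\hat\xi\|^2}X'\hat\xi=d_j+\frac{R(w_j)}{\|\hat\xi\|^2}Z'\hat\xi.$$

Given $\hat\xi$, Lemma A.2 applies with $\nu^2=\kappa R(w_j)/\|\hat\xi\|^2$. This variable is distributed as $\kappa/\chi^2_{n-p}$, so

$$\mathbb E\nu\le3\sqrt{\kappa/n}.\tag{A7}$$

Let $s_j$ be the seminorm supplied by the lemma. Then $s_j\le s$ and $\mathbb E[s(d_j)-s_j(d_j)]\le18\sqrt{\kappa T/n}$.

*Step 2: the components.* For $l>j$, we have $d_l\perp V_{j+1}$, so $X_j\Omega_jd_l=0$. Lemmas A.2 and A.3 give

$$\mathbb E\max_{l>j}s_j(d_l)\le\big(62\kappa\sqrt{T/m}\big)^{1/2}\le8\sqrt\kappa\,(T/m)^{1/4}.$$

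By Markov's inequality, (A6) fails with probability at most $26(J/\delta)\sqrt\kappa\,(T/m)^{1/4}\le\varepsilon/3$.

*Step 3: the frontier.* When (A6) holds, take $j$ from Lemma A.4. Convexity of $R$ and $d_j'w_j=0$ give $R(w^*)\ge R(w_j)-2d_j'w^*$. By (A2),

$$R(w_J)\le R(w_j)\le R_T^*+2\sqrt2\cdot8Q^2\delta(\sqrt\kappa+1)\le R_T^*+\varepsilon/3.$$

Since $R(w_J)\le1$ always, $\mathbb E(R(w_J)-R_T^*)_+\le2\varepsilon/3$.

The last regression has $p\le Jm$ Gaussian regressors. Conditional on $V_J$, the nonnegative variable $R(\hat w)-R(w_J)$ has mean $R(w_J)p/(n-p-1)\le\varepsilon/3$. This completes the proof. ∎

### A.4 Proof of Theorem 2.2

The next lemma uses the second-moment method and Maclaurin's inequality. Han and Niles-Weed (2024) use related expansions for permutation mixtures.

**Lemma A.5.** *Let $c$ be supported on $B\neq\emptyset$, let $P$ be a uniform shuffle of $B$, and let $g\sim N(0,I_N)$ be independent of $P$. Let $D(\tau)$ be the relative entropy of the law of $\sqrt\tau Pc+g$ with respect to that of $g$. Then $D$ is convex, and*

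$$D(\tau)\le\frac1{|B|}\Big(\sum_i(e^{\tau c_i^2}-1)\Big)^2.$$

*Proof.* We have $D(\tau)=\tau\|c\|^2/2-I(Pc;\sqrt\tau Pc+g)$. The mutual information is concave in $\tau$, since its derivative is half the minimum mean squared error, which is nonincreasing (Guo, Shamai, and Verdú, 2005). So $D$ is convex.

Put $z_i=e^{\tau c_i^2}-1$, and let $\bar z$ be its average over $B$. Comparing power series gives $\cosh(\tau c_ic_j)\le1+z_iz_j$. Relative entropy is at most the logarithm of the second moment of the likelihood ratio. Hence, for a uniform permutation $\varpi$ of $B$,

$$e^{D(\tau)}\le\mathbb Ee^{\tau c'Pc}=\mathbb E\prod_{i\in B}\cosh(\tau c_ic_{\varpi(i)})\le\sum_{A\subset B}\Big(\prod_{i\in A}z_i\Big)\mathbb E\prod_{i\in A}z_{\varpi(i)}.$$

By Maclaurin's inequality, the last expectation is at most $\bar z^{|A|}$. The sum is thus at most $\prod_i(1+z_i\bar z)\le e^{|B|\bar z^2}$. ∎

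**Lemma A.6.** *Let the loadings be $\Lambda_0+(Pb)\theta'$, where $\|\theta\|=1$, $b\in\beta K_T$ is supported on $B$, $|B|\ge N/2$, and $P$ is a uniform shuffle of $B$. Let $R_0$ be the minimum of (2) under $\Lambda_0$. The forecaster of Theorem 2.2(ii) has average MSFE at least $R_0-6\sqrt\lambda$, where $\lambda=\beta\sqrt\kappa$.*

*Proof.* We may assume $0<\lambda<1/36$. For $d\in K_T$, the $k$-th largest $Td_i^2$ is at most $\log(1+M/k)$, and $T\|d\|^2\le M$. Separating the ranks $k\le M$ from the others gives

$$\sum_i(e^{Td_i^2/2}-1)\le\sum_{k\le M}\sqrt{M/k}+T\|d\|^2\le3M.$$

Take $c=\sqrt\kappa\,b$ and $\tau_0=T/(4\lambda)$. With $b=\beta d$, we have $2\tau_0c_i^2=\lambda Td_i^2/2$. Convexity of the exponential and Lemma A.5 give

$$D(2\tau_0)\le\frac{(3\lambda M)^2}{N/2}=18\lambda^2T.$$

Index the new observation by $t=0$, and write $\zeta_t=\theta'f_t$. Since $\Psi\succeq I/\kappa$, we can represent the predictors as

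$$x_t=\Lambda_0f_t+\tilde u_t+\kappa^{-1/2}U_t,\qquad U_t=\zeta_tPc+g_t,$$

with independent $\tilde u_t\sim N(0,\Psi-I/\kappa)$ and $g_t\sim N(0,I)$. Let $\mathbb P$ be the joint law of $(f_t,e_{t+h},\tilde u_t,U_t)_{0\le t\le T}$, averaged over $P$. Let $\mathbb P_0$ be the same law with $U_0$ replaced by $g_0$.

Condition on the factors, and put $\tau=\sum_{t=1}^T\zeta_t^2$. By sufficiency and the chain rule, the relative entropy of $\mathbb P$ with respect to $\mathbb P_0$ is $D(\tau+\zeta_0^2)-D(\tau)$. If $\tau+\zeta_0^2\le\tau_0$, convexity bounds it by

$$\zeta_0^2D(2\tau_0)/\tau_0\le72\lambda^3\zeta_0^2.$$

The opposite event has probability at most $(T+1)/\tau_0\le8\lambda$. By Pinsker's inequality, the total variation distance between the unconditional laws is at most $8\lambda+6\lambda^{3/2}\le9\lambda$.

Under $\mathbb P_0$, the new observation follows the model $\Lambda_0$ and is independent of the past. Given the forecaster's information, $y$ is then normal with variance $R_0\le1$. Its conditional mean minimizes the truncated squared loss. Using $(z-L)_+\le z^2/(4L)$, any forecast $\hat y$ satisfies

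$$\mathbb E_0\min\{(y-\hat y)^2,L\}\ge R_0-\frac3{4L}.$$

Under $\mathbb P$, its MSFE is therefore at least $R_0-3/(4L)-9\lambda L$. Optimizing over $L$ gives $R_0-\sqrt{27\lambda}$. ∎

We now prove the theorem. Set

$$\alpha=\frac{\varepsilon^2}{72\kappa},\qquad \beta=\frac{\varepsilon^2}{144\sqrt\kappa},\qquad C=\Big\lceil\Big(\frac{17\kappa}{\varepsilon^2\beta}\Big)^4\Big\rceil.$$

If $R_{CT}^*\le\sigma^2+\varepsilon$, take $B=\emptyset$, since no forecast has MSFE below $\sigma^2$. Otherwise, use (A3) and (A4) at sample size $CT$. They give $\|\rho\|\ge\gamma'\rho>\varepsilon$. Put $\theta=\rho/\|\rho\|$ and $v=\Lambda\rho=\Psi w^*+\pi d^*$.

*Step 1: splitting the loadings.* We write $v=v^0+v^1$, with $v^1$ supported on a set $B$ that is empty or has at least $N/2$ elements, so that

$$v^1\in2\sqrt{\kappa/\alpha}\,K_{CT},\qquad v^{0\prime}\Psi^{-1}v^0\le w^{*\prime}\Psi w^*+\varepsilon/2.\tag{A8}$$

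For general $\Psi$, take $v^0=\Psi w^*$, $v^1=\pi d^*$, and $B=\{1,\dots,N\}$.

For diagonal $\Psi$, note that $\|v\|_{(k)}^2\le(2\kappa/\alpha)(\alpha+a_{CT}(k))$, and apply Lemma A.1. If $k_0\le N/2$, take $B=A^c$. Otherwise $a_{CT}(N)\le2\alpha$, and we take $B=\emptyset$. Put $v^1=v_B$. In both cases $\|d^*_{B^c}\|^2\le2\alpha$. Since $\Psi$ is diagonal,

$$(v^{0\prime}\Psi^{-1}v^0)^{1/2}\le(w^{*\prime}\Psi w^*)^{1/2}+\sqrt{2\alpha\kappa}.$$

This gives (A8), because $\sqrt{2\alpha\kappa}=\varepsilon/6$.

Let $b=v^1/\|\rho\|$, which proves (iii). By (A1), $K_{CT}\subset C^{-1/4}K_T$. Hence $b\in17\kappa\varepsilon^{-2}K_{CT}\subset\beta K_T$.

*Step 2: the lower bound.* Let $\Lambda_0=\Lambda-b\theta'$, so that $\Lambda_0\rho=v^0$. For every $w$,

$$\|\gamma-\Lambda_0'w\|^2+w'\Psi w\ge2\rho'(\gamma-\Lambda_0'w)-\|\rho\|^2+w'\Psi w\ge2\gamma'\rho-\|\rho\|^2-v^{0\prime}\Psi^{-1}v^0.$$

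By (A4) and (A8), $R_0\ge R_{CT}^*-\varepsilon/2$. If $B=\emptyset$, this already proves (ii). Otherwise (ii) follows from Lemma A.6, as $6(\beta\sqrt\kappa)^{1/2}=\varepsilon/2$.

*Step 3: the shuffled models.* Let $R_P$ denote (2) under $\Lambda_P$. Since $K_T$ is invariant under shuffles,

$$\big|\sqrt{R_P(w)}-\sqrt{R(w)}\big|\le|w'(Pb-b)|\le2\beta\pi_T(w).$$

Each of the two objectives in (6) is thus at most $(1+2\beta)^2$ times the other. The frontiers differ by at most $8\beta\le\varepsilon$.

Finally, the entries of $\Lambda\theta$ and of $\pi d^*=\operatorname{Cov}(x,y-w^{*\prime}x)$ are at most $\sqrt\kappa$ in absolute value. So $|b_i|\le\sqrt\kappa/\varepsilon$, and each predictor has variance at most $9\kappa/\varepsilon^2$ under $\Lambda_P$. This proves (i). ∎

### A.5 Proofs of Proposition 3.1 and Corollary 3.1

Write $\Delta=R_T^*-\sigma^2$. By (A3), $s(\Lambda\rho)\le\|\Psi w^*\|+\pi$. Hence (A4) gives $\|\rho\|^2+S_T(\Lambda\rho)\le2\kappa\Delta$. If $\Delta>0$, the choice $\theta=\rho/\|\rho\|$ yields $\Gamma_T\ge\Delta/(2\kappa)$.

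Conversely, for a unit $\theta$, write $\gamma'\theta=\rho'\theta+w^{*\prime}\Lambda\theta$. By (A2), (A4), and the Cauchy–Schwarz inequality,

$$(\gamma'\theta)^2\le\big(1+(2\kappa+2)S_T(\Lambda\theta)\big)\Delta\le4\kappa\big(1+S_T(\Lambda\theta)\big)\Delta.$$

This proves the proposition.

For the corollary, (A1) shows that $R_t^*$ is nonincreasing in $t$ and that $R_t^*-\sigma^2\le\max(1,T/t)\Delta$.

In case (i), fix $\varepsilon$ and apply Theorem 2.1 with reference size $t=\lfloor cT/C\rfloor$. The excess MSFE is at most $\varepsilon+o(1)$. A diagonal argument lets $\varepsilon\to0$.

In case (ii), there is an $\varepsilon>0$ with $\Delta\ge2\varepsilon$ along a subsequence. Apply Theorem 2.2 with sample size $t=\lfloor T/C\rfloor$, and use $R_{Ct}^*\ge R_T^*$. ∎

### A.6 Proof of Theorem 3.1

Take $J$, $m$, and $n$ from Theorem 2.1 at an accuracy $\varepsilon'$ chosen below.

*Step 1: the candidates.* For any $J$ sign vectors $\iota_j\in\{-1,1\}^n$, run the $J$ rounds with the ranking at stage $j$ based on $X'\iota_j$. This gives $2^{nJ}$ final subspaces, which depend only on the predictors. Let $\mathcal V$ be their union.

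Fix a target. In one of these runs, each $\iota_j$ consists of the signs of the population residuals $\xi_{j,t}$ in the ranking sample. For that run, regressing $x$ on $\xi_j$ gives

$$\frac{R(w_j)}{\sum_t|\xi_{j,t}|}X'\iota_j=d_j+g.$$

Conditional on the residuals, Lemma A.2 applies with $\nu=\sqrt{\kappa n}/\sum_t|Z_t|$, where $Z_t=\xi_{j,t}/\sqrt{R(w_j)}$ are independent standard normal variables. Grouping the terms in pairs and using convexity,

$$\mathbb E\Big(\sum_t|Z_t|\Big)^{-1}\le\frac2n\,\mathbb E(Z_1^2+Z_2^2)^{-1/2}\le\frac3n.$$

So (A7) holds, and the rest of Section A.3 applies unchanged. Therefore $\mathbb E\min_{w\in\mathcal V}R(w)\le R_T^*+\varepsilon'$.

*Step 2: selection.* Let $\hat\Sigma$ be the sample second-moment matrix of $n_1$ new observations. There are at most $2^{nJr}$ sums of $r$ candidate subspaces, each of dimension $p\le rn$. The singular values of an $n_1\times p$ standard normal matrix lie within $\sqrt p+t$ of $\sqrt{n_1}$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).

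Take $t^2=2nJr+2\log(2/\varepsilon')$ and $n_1=\lceil16(\sqrt{rn}+t)^2\rceil$, which is at most a constant times $T$. With probability at least $1-\varepsilon'$,

$$\tfrac12v'\Sigma v\le v'\hat\Sigma v\le2v'\Sigma v$$

on all these sums. We work on this event.

Let $\hat W$ maximize $\det(I_r+W'\hat\Sigma W)$ over matrices whose $r$ columns are unit vectors in $\mathcal V$. Put $F(W)=\det(I_r+\Lambda'WW'\Lambda)$. Since $W'\Psi W\preceq\kappa rI$, the criterion lies between $2^{-r}F(W)$ and $(2+2\kappa r)^rF(W)$. Thus

$$\max_WF(W)\le(4+4\kappa r)^rF(\hat W).$$

*Step 3: approximation.* Let $H=I+\Lambda'\hat W\hat W'\Lambda$, and let $v\in\mathcal V$ be a unit vector. The determinant of $H+\Lambda'vv'\Lambda$ is the sum of the principal minors of the Gram matrix of $r+1$ vectors in $\mathbb R^r$. The full minor vanishes, and every other minor occurs in $F(W)$ for one of the $r+1$ choices of $r$ columns. Hence

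$$F(\hat W)\big(1+v'\Lambda H^{-1}\Lambda'v\big)\le(r+1)\max_WF(W).$$

It follows that $w'\Lambda H^{-1}\Lambda'w\le C_1\|w\|^2$ on $\mathcal V$, with $C_1=(r+1)(4+4\kappa r)^r$.

For $w\in\mathcal V$, put $z=H^{-1}\Lambda'w$ and $c=\hat W'\Lambda z$. Then $\Lambda'w=z+\Lambda'\hat Wc$ and $\|z\|^2+\|c\|^2\le C_1\|w\|^2$. By (2),

$$R(\hat Wc)-\sigma^2\le2\|\gamma-\Lambda'w\|^2+2\|z\|^2+\kappa r\|c\|^2\le C_0\big(R(w)-\sigma^2\big),$$

where $C_0=2r\kappa^2C_1$. Off the event of Step 2, use $c=0$. Taking $\varepsilon'=\varepsilon/(C_0+1)$ completes the proof. ∎

### A.7 Proof of Proposition 3.2

Apply Theorem 2.1 with accuracy $\varepsilon^2/2$, and let $n_0$ be its total sample size. With independent Gaussian data, the claim then fails with probability at most $\varepsilon/2$.

Take $n_1=Ln_0$ observations. Premultiply the data by the first $n_0$ rows $O$ of an independent, uniformly distributed orthogonal matrix. Let $\Phi$ stack the $\phi_t'$. The rotated idiosyncratic errors have independent $N(0,\Psi)$ rows and are independent of $(O,\Phi)$. It remains to show that $O\Phi$ is close in total variation to a standard normal matrix $G$.

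Write $\Phi=\sqrt{n_1}\,UH^{1/2}$, with $U'U=I$ and $H=\Phi'\Phi/n_1$. Given $\Phi$, the matrix $OU$ is distributed as an $n_0\times(r+1)$ corner of a uniform orthogonal matrix. Theorem 1 of Jiang and Ma (2019) states that such a corner, multiplied by $\sqrt{n_1}$, approaches $G$ in total variation whenever $n_0(r+1)/n_1\to0$. Since this holds along every such sequence, the distance tends to zero as $L\to\infty$, uniformly in $n_0$.

If $\|H-I\|_F\le1/2$, the relative entropy of $GH^{1/2}$ with respect to $G$ is at most $n_0\|H-I\|_F^2/2$. Their total variation distance is therefore at most $2\sqrt{n_0}\|H-I\|_F$ in all cases. This bound has mean at most $2\sqrt{K/L}$.

Choose $L$ so that the two distances sum to at most $\varepsilon/2$. This completes the proof. ∎
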